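# LYAPUNOV CONSTRAINTS AND THE METHOD OF SPLITTING: MINIMAX BOUNDS FOR MARKOV CHAIN SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a simulated Markov chain is known to satisfy a Lyapunov inequality with a concave drift rate $\varphi$, together with a moment bound on its large jumps. When $\int_1^\infty \varphi(t)t^{-2}dt<\infty$, this paper determines, up to constant factors, the smallest worst-case error with which an expected cumulative reward can be computed from $N$ transitions. That error is attained by splitting in proportion to the drift rate, and it can be smaller, by a power of $N$, than the worst-case error of every method that reweights ordinary trajectories. The same rates hold for steady-state expectations when the inequality is valid outside a small set.

## 1 INTRODUCTION

A simulator often knows more about a model than how to sample from it. Szechtman and Glynn (2001) asked how bounds that are available in advance should enter a Monte Carlo computation, and called this the constrained Monte Carlo problem. Their examples include the Cramér-Lundberg inequality and Lyapunov bounds on steady-state expectations. They proposed reweighting the sample by nonparametric maximum likelihood, and showed that for an equality constraint this reproduces the method of control variates. When an inequality holds strictly, however, the weights are eventually uniform (see their Proposition 3). This leaves open whether such an inequality can improve the rate of convergence, and by how much.

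We answer this question for Lyapunov inequalities. Suppose that a known function $g\ge1$ decreases in mean by at least $\varphi(g)$ at each step until the chain is killed, where $\varphi$ is concave. Suppose also that large upward jumps of $g$ obey a second moment bound. We wish to compute the expected total of a reward $f$, where $|f|\le F(g)$, from $N$ transitions and with confidence $1-\delta$. Put $n=N/\log(1/\delta)$. If $\int_1^\infty\varphi(t)t^{-2}dt<\infty$, the smallest error that can be guaranteed is of the exact order

$$
e_i(n)=\sup_{s\ge1}\ \frac{F(s)}{\varphi(s)}\min\left\{1,\sqrt{\frac{H_i(s)}{n}}\right\},\tag{1}
$$

where $H_i$ depends on the type of algorithm, as shown in Table 1.

Table 1: The Three Types of Algorithm

| Type $i$ | Algorithms allowed | $H_i(s)$ |
|---|---|---|
| 1 | Any use of ordinary, non-branching trajectories | $s/\varphi(1)$ |
| 2 | Any use of the simulator, given only the inequalities | $\int_0^s dt/\varphi(t)$ |
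| 3 | Any use of the simulator, given the exact drift of $g$ and bounded relative jumps | $s/\varphi(s)$ |

For example, if $\varphi(s)\asymp s^a$ and $F(s)=s^b$ with $0\le b<a<1$, the best exponent for type 1 is $\min\{1/2,a-b\}$. For type 2 it is $\min\{1/2,(a-b)/(1-a)\}$. The gain comes from using the constraint to decide where to simulate.

Section 2 sets out the problem. Section 3 describes the splitting estimator and bounds its variance by means of a Hardy-type inequality, which is the main technical step. Section 4 proves (1). Section 5 treats steady-state expectations without requiring that regeneration times be identified, and Section 6 works out an example.

Splitting goes back to Kahn and Harris (1951), and our rule is a weight window in the sense of Booth and Hendricks (1984). Its efficiency for rare events is studied by Glasserman et al. (1999). Dean and Dupuis (2009) show that suitable subsolutions give logarithmically efficient splitting schemes under a large deviations scaling. Closest to our steady-state result is the work of Webber, Aristoff, and Simpson (2020), who optimize the variance constant within the class of weighted ensemble methods for geometrically ergodic chains. Our bounds are non-asymptotic, cover slowly mixing chains, and compare splitting with all adaptive algorithms.

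Lyapunov functions have also been used to build control variates (Henderson and Glynn 2002; Meyn 2006) and to bound the error of time averages (Łatuszyński, Miasojedow, and Niemiro 2013). Those methods use ordinary trajectories. The drift condition and the function $H_2$ come from the convergence theory of Douc et al. (2004). To our knowledge, formula (1) and the resulting change of exponent are new.

Our lower bounds concern the worst case over all chains that satisfy the constraints. The upper bounds do not need the integrability condition on $\varphi$, and so also cover geometric drift, but we do not claim that they are sharp in that case.

## 2 SIMULATION UNDER LYAPUNOV CONSTRAINTS

Let $Z=(Z_k:k\ge0)$ be a Markov chain on a measurable space $S$ that is eventually killed and sent to a state $\partial$. Let $Q$ be its substochastic kernel on $S$. Every function on $S$ is taken to be zero at $\partial$. For a fixed initial state $z$, put

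$$
\Gamma f=E_z\sum_{k\ge0}f(Z_k).
$$

Our goal is to compute $\alpha=\Gamma f$. The kernel is unknown, but a *call* to the simulator at $x$ returns an independent copy of $Z_1$ given $Z_0=x$.

We are given a function $g:S\to[1,\infty)$ and a constant $\kappa\ge2$ such that $g(z)\le\kappa$ and, for all $x\in S$,

$$
(Qg)(x)\le g(x)-\varphi(g(x)),\tag{2}
$$

$$
E_x[g(Z_1)^2;\ g(Z_1)>\kappa g(x)]\le\kappa\, g(x)\varphi(g(x)).\tag{3}
$$

Condition (3) is automatic if the chain has *bounded relative jumps*, meaning that $g(Z_1)\le\kappa g(Z_0)$.

The function $\varphi:[0,\infty)\to(0,\infty)$ is continuous, concave and nondecreasing, with

$$
\varphi(1)\le\min\{2\varphi(0),1/2\}.
$$

This normalization can always be arranged by replacing $\varphi(t)$ with a small multiple of $\varphi(1+t)$. We will often use the fact that $\varphi(t)/t$ is nonincreasing. The reward satisfies $|f|\le F(g)$, where $F\ge0$ and $F/\varphi$ is bounded on $[1,\infty)$.

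An algorithm knows $S,z,g,f,\varphi,F$ and $\kappa$, and may be randomized and adaptive. The three types are defined as follows.

1. A *type 1* algorithm may start trajectories at $z$ and extend or abandon them at will, but submits each simulated state to the simulator at most once. It may also be given the function $Qg$. This type includes nonparametric maximum likelihood and control variates based on the stated information.
2. A *type 2* algorithm may call the simulator at any states it chooses, and knows only (2) and (3) about $Q$.
3. A *type 3* algorithm may call the simulator at any states, and is given $Qg$. For this type we consider only chains with bounded relative jumps.

**Example 1** The choice $\varphi(t)=c(1+t)^a$, with $0<a<1$, is the polynomial drift condition of Jarner and Roberts (2002). If $F(t)=t^b$ with $0\le b<a$, then

$$
e_1(n)\asymp n^{-\min\{1/2,\ a-b\}},\qquad e_2(n)\asymp e_3(n)\asymp n^{-\min\{1/2,\ (a-b)/(1-a)\}}.
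$$

For bounded rewards, the rate $n^{-1/2}$ thus requires $a\ge1/2$ for type 1, but only $a\ge1/3$ for type 2.

**Example 2** Let $M$ be the maximum of a random walk whose increments $\xi$ satisfy $\xi\le B$, $E\xi<0$ and $Ee^{\theta\xi}=1$ for some $\theta>0$. Let $Z$ be the same walk, started at $z=0$ and killed when it next enters $(-\infty,0]$. Then $P(M>x)=\Gamma f/\Gamma1$, where $f(y)=I(y>x)$.

Assume that $L=\theta x\ge2$. Put $\gamma=1-Ee^{\theta\xi/2}>0$ and $\theta'=\theta(1-1/L)$, and let

$$
g(y)=\min\{e^{\theta'y},\ e^{\theta'x+\theta(y-x)/2}\}.
$$

Convexity gives $Ee^{\theta'\xi}\le1-2\gamma/L$. Hence $g-Qg\ge(2\gamma/L)g$ everywhere, and $g-Qg\ge\gamma g$ on $(x,\infty)$. So (2) and (3) hold with $\varphi(t)=\gamma(1+t)/(2L)$ and $\kappa=\max\{2,e^{\theta B}\}$.

We now record what (2) says about rewards. Write

$$
d(x)=\varphi(g(x)),\qquad D=g-Qg\ge d,\qquad h=\sum_{k\ge0}Q^kf.
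$$

Note that $\varphi(1)\le d(z)\le\kappa\varphi(1)$. Each function $H_i$ in Table 1 is nondecreasing, has $H_i(t)/t$ nonincreasing, and satisfies $H_i(1)\ge1/\varphi(1)$.

**Proposition 1.** Under (2), $\varphi(1)\Gamma1\le\Gamma d\le\Gamma D\le\kappa$. If $0\le f\le D/\sqrt{H_i(g)}$, then

$$
h\le\frac{2g}{\sqrt{H_i(g)}}\qquad\text{and}\qquad \Gamma\left(\frac{fh\,H_i(g)}{g}\right)\le2\kappa.\tag{4}
$$

**Proof.** The sum $\sum_kQ^kD$ telescopes and is at most $g$, which gives the first claim.

Let $u(v)=\int_0^vH_i(t)^{-1/2}dt$. This function is concave. Since $H_i(t)\ge(t/v)H_i(v)$ for $t\le v$, it satisfies $u(v)\le2v/\sqrt{H_i(v)}$. By Jensen's inequality,

$$
Q(u\circ g)\le u(g-D)\le u(g)-u'(g)D\le u(g)-f.
$$

Telescoping again gives $h\le u(g)$. Consequently $fhH_i(g)/g\le2D$, and (4) follows. ■

## 3 THE SPLITTING APPROACH TO CONSTRAINED MONTE CARLO

Proposition 1 shows that we can afford a number of trajectories at $x$ proportional to $d(x)$. The following procedure maintains such a population.

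A *stage* from $x$ runs the chain, started at $x$, until the time

$$
T=\min\{k\ge1:\ Z_k=\partial,\ \text{ or }\ d(Z_k)\ge2d(x),\ \text{ or }\ d(Z_k)\le d(x)/32\}.
$$

Each of $Z_0,\dots,Z_{T-1}$ is recorded with weight $d(z)/d(x)$. If $Z_T=y\ne\partial$, we round $d(y)/d(x)$ at random to a neighboring integer $\chi$, so that $E\chi=d(y)/d(x)$. We then run $\chi$ independent new stages from $y$.

One replication begins with a single stage from $z$. We write $X(f)$ for the weighted sum of $f$ over all recorded states. The procedure does not depend on $f$, and it calls the simulator only at states already reached. We have not optimized the constants.

To analyze it, cut an ordinary path of $Z$ into successive stages, and let $Y_0=z,Y_1,\dots$ be their initial states. The variance due to branching is governed by the sum of $h^2/d$ along this sequence. The constraints do not bound the number of terms, so we need an inequality that controls all of them together. Put $H=H_2$ and

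$$
W(v)=v/H(v),\qquad w(x)=W(g(x)).
$$

Thus $W(v)$ is the harmonic mean of $\varphi$ over $[0,v]$, and $\varphi(0)\le w\le d$ on $S$.

**Proposition 2.** Under (2), every $f\ge0$ satisfies

$$
E_z\sum_{j\ge0}\frac{h^2}{d}(Y_j)\le40\,\Gamma\left(\frac{fh}{w}\right).
$$

**Proof.** We begin with the geometry of $W$. By the Cauchy-Schwarz inequality,

$$
W(v)=\min\left\{\int_0^1p(u)^2\varphi(uv)\,du:\ \int_0^1p(u)\,du=1\right\}.
$$

Hence $W$ is concave and nondecreasing. Fix $v\ge1$ and put $I=W(v)^2/\varphi(v)$. Differentiating $W=v/H$ shows that its tangent line at $v$ is

$$
\ell(t)=I(1-t/v)+t/H(v).
$$

In particular, $\ell(t)\ge\ell(0)=I$ for $t\ge0$. We claim that

$$
\ell(t)-W(t)\ge I/5\qquad\text{if } t>0 \text{ and } \varphi(t)\le\varphi(v)/32.\tag{5}
$$

To see this, let $k=\varphi(v)/\varphi(t)\ge32$ and $\tau=v/\varphi(v)$. Then $t/v\le1/k$, and $H(t)\ge t/\varphi(t)=k\tau t/v$. For $u\in[t,v]$ we have $\varphi(u)\ge\varphi(v)\max\{1/k,u/v\}$, so that

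$$
\Delta:=H(v)-H(t)\le\tau(1+\log k).
$$

Since $I=v\tau/H(v)^2$,

$$
\frac{\ell(t)-W(t)}{I}=1-\frac tv-\frac{\Delta}{\tau}\cdot\frac tv\left(1+\frac{\Delta}{H(t)}\right)\ge1-\frac{1+(1+\log k)(2+\log k)}{k}.
$$

The right side increases in $k$ and exceeds $1/5$ at $k=32$. This proves (5).

By monotone convergence, we may assume that $f$ is bounded and vanishes outside some set $\{g\le s\}$. The mean lifetime from that set is at most $s/\varphi(1)$, so $h$ is bounded. Put $r=h/w$ and $\Psi=h^2/w$. As in the ground state proof of Hardy's inequality, we complete a square: for every real $c$,

$$
\Psi=2ch-c^2w+w(r-c)^2.\tag{6}
$$

We have $Qh=h-f$ and, by Jensen's inequality, $Qw\le w$. Taking $c=r(x)$ in (6) therefore gives $(Q\Psi)(x)\ge\Psi(x)-2r(x)f(x)$. It follows that

$$
U_k=\Psi(Z_k)+4\sum_{l<k}(rf)(Z_l)
$$

is a submartingale. It is dominated by an integrable random variable, because the lifetime has finite mean.

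We next show that $U$ gains a definite amount during each stage:

$$
E_xU_T\ge\Psi(x)+\frac{h(x)^2}{10\,d(x)}.\tag{7}
$$

Let $c=r(x)$, which we may assume is positive. Take $v=g(x)$ in the definitions of $I$ and $\ell$, so that $c^2I=h(x)^2/d(x)$. Let $T'$ be the minimum of $T$ and the first time at which $r(Z_k)\le c/2$. On $S\cup\{\partial\}$, rewrite (6) as

$$
\Psi(y)=2ch(y)-c^2\ell(g(y))+G(y),
$$

where

$$
G(y)=c^2[\ell(g(y))-w(y)]+w(y)(r(y)-c)^2\ge0.
$$

At $y=Z_{T'}$, at least one of four cases occurs.

- If $y=\partial$, then $G(y)=c^2I$.
- If $y\in S$ and $d(y)\le d(x)/32$, then $G(y)\ge c^2I/5$ by (5).
- If $y\in S$ and $r(y)\le c/2$, then $G(y)\ge c^2\ell(g(y))/4\ge c^2I/4$.
- If $d(y)\ge2d(x)$, then $g(y)\ge2v$.

Since $g(Z_k)$ is a non-negative supermartingale, the last case has probability at most $1/2$. Hence $E_xG(Z_{T'})\ge c^2I/10$.

Optional stopping gives $E_x\ell(g(Z_{T'}))\le w(x)$ and $E_xh(Z_{T'})=h(x)-E_x\sum_{k<T'}f(Z_k)$. Moreover, $c\le2r(Z_k)$ for $k<T'$. So

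$$
E_x\Psi(Z_{T'})\ge\Psi(x)-4E_x\sum_{k<T'}(rf)(Z_k)+c^2I/10.
$$

Because $E_xU_T\ge E_xU_{T'}$, this proves (7). Finally, sum (7) over successive stages by the strong Markov property, and note that the limit of $U_k$ has mean $4\Gamma(rf)$. ■

We can now bound the variance of the splitting estimator. We treat its counterparts of types 1 and 3 at the same time.

**Proposition 3.** Assume (2) and (3). For each $i\in\{1,2,3\}$, a procedure of type $i$ generates a finite, positively weighted sample $X$ with the following properties, where $C_0\ge1$ depends only on $\kappa$.

(a) $EX(f)=\Gamma f$ for every $f\ge0$.

(b) The expected number of calls is at most $C_0/\varphi(1)$.

(c) $EX(f)^2\le C_0\varphi(1)$ whenever $|f|\le D/\sqrt{H_i(g)}$.

**Proof.** Since $|X(f)|\le X(|f|)$, we may assume throughout that $f\ge0$.

*Type 1.* Run one trajectory and give each state weight one. The expected number of calls is $\Gamma1\le\kappa/\varphi(1)$. By (4), $EX(f)^2\le2\Gamma(fh)\le4\kappa\varphi(1)$.

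*Type 2.* Use the splitting procedure. By induction, the initial states of the stages in generation $j$ have mean measure $P_z(Y_j\in dy)\,d(y)/d(z)$. The weights cancel the last factor, which proves (a). During a stage from $y$ we have $d(y)\le32d(Z_k)$ for $k<T$. Hence the expected number of calls is at most $32\Gamma d/d(z)\le32\kappa/\varphi(1)$. This proves (b), and shows that the procedure terminates a.s.

For (c), consider the procedure started from $x$. Let $\Xi(x)$ be the sum, over all its stages, of the reward in the stage divided by the value of $d$ at the start of that stage. Then $E\Xi(x)=h(x)/d(x)$ and $X(f)=d(z)\Xi(z)$.

Let $V=\sum_{k<T}f(Z_k)$ and $\sigma(x)=d(x)E\Xi(x)^2$. Random rounding gives $E\chi(\chi-1)\le(E\chi)^2$. Conditioning on the first stage therefore yields

$$
\sigma(x)\le a(x)+E_x\sigma(Z_T),\qquad a(x)=\frac{E_x(V+h(Z_T))^2}{d(x)}.
$$

Applying this recursion to finitely many generations and then using monotone convergence, we obtain $\sigma(z)\le E_z\sum_ja(Y_j)$. By the Markov property,

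$$
E_x(V+h(Z_T))^2\le2E_x\sum_{k<T}(fh)(Z_k)+E_xh(Z_T)^2.
$$

For $k<T$ we have $d(Z_k)\le2d(x)$. If $g(Z_T)\le\kappa g(Z_{T-1})$, then also $d(Z_T)\le2\kappa d(x)$. To account for the remaining jumps, put $\beta(y)=E_y[h(Z_1)^2;\ g(Z_1)>\kappa g(y)]$. Then

$$
a(x)\le E_x\sum_{k<T}\frac{4fh+2\beta}{d}(Z_k)+2\kappa E_x\frac{h^2}{d}(Z_T).
$$

By (3) and (4), $\beta\le4\kappa gd/H(g)=4\kappa dw\le4\kappa d^2$. Summing over stages, and applying Proposition 2 and then (4), we find that

$$
\sigma(z)\le(4+80\kappa)\,\Gamma(fh/w)+8\kappa\,\Gamma d\le172\kappa^2.
$$

Thus $EX(f)^2=d(z)\sigma(z)\le172\kappa^3\varphi(1)$.

*Type 3.* We simulate the Doob transform $\widetilde Q(x,dy)=Q(x,dy)\,d(y)/d(x)$. At the state $x$, let $\ell$ now denote a supporting line of $\varphi$ at $g(x)$. The quantity $\bar\ell=E_x\ell(g(Z_1))=\ell((Qg)(x))$ is known and is at most $d(x)$. Bounded relative jumps give $\ell(g(Z_1))\le\kappa d(x)$.

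Stop with probability $1-\bar\ell/d(x)$. Otherwise, call the simulator at $x$ until a draw $y$ is accepted, using the acceptance probability $\ell(g(y))/(\kappa d(x))$. Move to $y$ with probability $d(y)/\ell(g(y))$, and stop otherwise. This step has kernel $\widetilde Q$ and uses $\kappa$ calls on average.

Give each visited state $y$ the weight $d(z)/d(y)$. Then (a) holds, and the expected number of calls is $\kappa\Gamma d/d(z)$. By (4), $EX(f)^2\le2d(z)\Gamma(fh/d)\le4\kappa d(z)$. ■

In particular, if $F\sqrt{H_2}/\varphi$ is bounded, the splitting estimator is unbiased and has finite variance and finite expected cost. Its averages then obey the usual central limit theorem.

In Example 2, we have $f\le D/(\gamma g)$ on $(x,\infty)$, with $g(x)=e^{L-1}$ and $H(g(x))\le2L^2/\gamma$. Since $\sqrt{H(v)}/v$ decreases, Proposition 3 bounds the product of expected cost and variance by $O(L^2e^{-2L})$. Wald's identity gives $\Gamma f\ge P(M>x)\ge e^{-L-\theta B}$. A fixed relative error therefore costs $O(x^2)$ calls, the order familiar from multilevel splitting.

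## 4 OPTIMALITY

Let $R_i(N,\delta)$ be the infimum of the numbers $r$ with the following property. For every $(S,z,g,f)$ as in Section 2, some algorithm of type $i$ makes at most $N$ calls and returns $\hat\alpha$ such that $P(|\hat\alpha-\alpha|>r)\le\delta$ for every kernel satisfying the constraints. This is the smallest half-width of a valid fixed-width confidence interval. Put

$$
A(s)=\int_1^s\varphi(t)t^{-2}dt.
$$

**Theorem 1.** Let $0<\delta\le1/8$, $N\ge1$ and $n=N/\log(1/\delta)$. For $i=1,2,3$,

$$
c\,\sup_{s\ge1}\ e^{-4A(s)}\frac{F(s)}{\varphi(s)}\min\left\{1,\sqrt{\frac{H_i(s)}n}\right\}\ \le\ R_i(N,\delta)\ \le\ C\,e_i(n),
$$

where $c>0$ is absolute and $C$ depends only on $\kappa$. In particular, if $A(\infty)<\infty$, then $R_i(N,\delta)\asymp e_i(n)$, uniformly in $N$, $\delta$ and $F$.

**Proof.** We start with the upper bound. Write $e=e_i(n)$ and $f_0=fI(H_i(g)\le n)$. By (1),

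$$
|f-f_0|\le e\,d,\qquad |f_0|\le e\sqrt n\,d/\sqrt{H_i(g)}.
$$

Propositions 1 and 3 then give

$$
|\Gamma f-\Gamma f_0|\le\kappa e,\qquad EX(f_0)^2\le C_0\varphi(1)ne^2.\tag{8}
$$

Put $c_1=1/(72C_0)$ and $l=\lfloor c_1n\varphi(1)\rfloor$. If $l=0$, then $H_i(s)\ge c_1n$ for all $s\ge1$. In that case $|\alpha|\le\kappa e/\sqrt{c_1}$, and we may return zero.

Otherwise, let a *batch* be the average of $l$ independent copies of $X(f_0)$. It has variance at most $2C_0e^2/c_1$ and expected cost at most $n/72$. Run $k=\lceil8\log(1/\delta)\rceil$ independent batches. Abandon any batch that needs more than $N/k$ calls, and give it the value zero.

Since $N/k\ge n/9$, the inequalities of Markov and Chebyshev show that each batch is within $Ce$ of $\alpha$ with probability at least $3/4$. By Hoeffding's inequality, their median is within $Ce$ of $\alpha$ with probability at least $1-\exp(-k/8)\ge1-\delta$.

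We turn to the lower bound. Fix $s\ge1$ and let $J=\lfloor\log_2s\rfloor+1$. The states are $0,1,\dots,J$, together with two states $+$ and $-$. Take $z=0$ and $f=F(s)I(\cdot=+)$. Set $g(\pm)=s$ and $g(j)=v_j$, where

$$
v_0=1,\qquad v_j=2^{j-J}s\quad(1\le j\le J).
$$

Put $\tau_j=v_j/\varphi(v_j)\ge2$ and $\bar\tau=\sum_{j=0}^J\tau_j$. Let $\lambda_0=\lambda_J=1/2$, and let $\lambda_j=\max\{1/\tau_j,\tau_j/(2\bar\tau)\}$ for $0<j<J$. Define

$$
q_j=\frac1{\tau_j\lambda_j}\le1,\qquad p_j=\frac{1-\lambda_j}2\in\left[\frac14,\frac12\right].
$$

From $j$, the chain stays put with probability $1-q_j$, advances with probability $q_jp_j$, and is killed otherwise. An advance from $j<J$ leads to $j+1$. An advance from $J$ leads to $+$ or $-$ with equal probability. At each of these two states, the chain is killed with probability $1/\tau_J$ and stays put otherwise.

No step more than doubles $g$. The drift at $j$ is at least $q_j\lambda_jv_j=\varphi(v_j)$, and at $\pm$ it equals $\varphi(s)$. So all the constraints hold.

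For $0<j<J$, we have $1/\tau_j\le2\int_{v_j}^{v_{j+1}}\varphi(t)t^{-2}dt$. Hence $\sum_{0<j<J}\lambda_j\le2A(s)+1/2$. Using $1-\lambda\ge\exp(-2\lambda)$ for $0\le\lambda\le1/2$, we obtain

$$
\alpha=\frac{F(s)\tau_J}2\prod_{j=0}^Jp_j\ge\frac{\exp(-1-4A(s))}{32}\cdot\frac{F(s)}{\varphi(s)}.\tag{9}
$$

Let $\eta=\frac18\min\{1,\sqrt{H_i(s)/n}\}$. We will construct a second admissible chain, with value $\alpha'\le(1-\eta/2)\alpha$, for which

$$
\mathrm{KL}\le16N\eta^2/H_i(s).\tag{10}
$$

Here $\mathrm{KL}$ is the relative entropy of the algorithm's observations under the first chain with respect to the second. Let $N_j$ be the expected number of calls at $j$ under the first chain. By the chain rule, $\mathrm{KL}$ is the sum over $j$ of $N_j$ times the relative entropy of one call at $j$.

*Types 1 and 3.* Change the probabilities of $+$ and $-$ to $(1-\eta)/2$ and $(1+\eta)/2$. This leaves $Qg$ unchanged and gives $\alpha'=(1-\eta)\alpha$. Also,

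$$
\mathrm{KL}=-\tfrac12N_Jq_Jp_J\log(1-\eta^2)\le N_Jq_J\eta^2.
$$

Since $q_J=2/H_3(s)$, (10) follows for type 3. For type 1, the number of calls at $j\ge1$ cannot exceed the number of times that the simulator returns $j$. Thus $N_j\le N_j(1-q_j)+N_{j-1}q_{j-1}p_{j-1}$, and so

$$
N_Jq_J\le2^{-J}Nq_0\le2N/H_1(s).
$$

This again gives (10).

*Type 2.* Replace each $p_j$ by $p_j(1-\eta_j)$, where $\eta_j=\eta\tau_j/\bar\tau$. This only adds killing, so the constraints remain valid. Moreover, $\alpha'\le\exp(-\eta)\alpha\le(1-\eta/2)\alpha$.

Bounding relative entropy by the chi-square divergence, one call at $j$ contributes at most $2q_j\eta_j^2$. Since $q_j\le2\bar\tau/\tau_j^2$, this is at most $4\eta^2/\bar\tau$. Finally,

$$
H_2(s)\le\frac{v_1}{\varphi(0)}+\sum_{0<j<J}\tau_j\le4\bar\tau,
$$

which gives (10).

In every case, (10) implies that $\mathrm{KL}\le\frac14\log(1/\delta)$. By the Bretagnolle-Huber inequality (Tsybakov 2009, Lemma 2.6), the two error probabilities of any test between the chains sum to at least

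$$
\tfrac12\exp(-\mathrm{KL})\ge\tfrac12\delta^{1/4}>2\delta.
$$

A valid interval of half-width less than $(\alpha-\alpha')/2$ would give a test whose error probabilities sum to at most $2\delta$. Hence $R_i(N,\delta)\ge\alpha\eta/4$, and (9) completes the proof. ■

The theorem compares the value of equality and inequality constraints. Since $H_3(s)\le H_2(s)\le(2+\log s)H_3(s)$, exact knowledge of the drift reduces $H$ by at most a logarithmic factor. Under polynomial drift it does not change the rate at all.

Some restriction on the jumps is necessary. If (3) is dropped, keep only the states $0$ and $+$ in the construction above, with $q_0=2\varphi(1)$ and $p_0=1/(2s)$. Then (2) holds and $\alpha=F(s)/(2\varphi(s))$. Multiplying $p_0$ by $1-\eta$ costs at most $4\eta^2/H_1(s)$ in relative entropy per call. The same testing argument shows that no type 2 algorithm can then improve on the order of $e_1(n)$.

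## 5 STEADY-STATE EXPECTATIONS

Now let $P$ be an ordinary transition kernel. We are given a set $K$, an initial state in $K$, and a function $g\ge0$ with $g\ge1$ outside $K$. Assume that:

(i) $Pg\le g-\varphi(g)$ and (3) hold at every $x\notin K$;

(ii) $P(g^2)\le\kappa^2$ on $K$;

(iii) $P^m(x,\cdot)\ge\varepsilon\mu(\cdot)$ for all $x\in K$, where $m\ge1$ and $\varepsilon\in(0,1]$ are fixed and $\mu$ is some probability, which need not be known.

The chain is then positive Harris recurrent, with a stationary distribution $\pi$ (Meyn and Tweedie 1993). Let $F\ge1$ be nondecreasing with $F/\varphi$ bounded. Suppose that $|f|\le F(g)$ outside $K$ and $|f|\le F(1)$ on $K$. Define $R_i^\pi(N,\delta)$ as in Section 4, for this class of chains and the estimand $\pi f$.

**Theorem 2.** Let $i\in\{1,2\}$, $0<\delta\le1/8$, $N\ge1$ and $n=N/\log(1/\delta)$. Then $R_i^\pi(N,\delta)\le Ce_i(n)$. If $A(\infty)<\infty$, then also $R_i^\pi(N,\delta)\ge ce_i(n)$. The positive constants $c$ and $C$ depend only on $\varphi,F,\kappa,m$ and $\varepsilon$.

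**Proof.** Let $Q$ be $P$ killed upon entering $K$, and redefine $g$ to equal $2\kappa$ on $K$. Conditions (i) and (ii) show that $Q$ satisfies (2) and (3), with $\kappa$ replaced by $2\kappa/\varphi(1)$. So (8) applies, with new constants, from every initial state in $K$. Because $F\ge1$, it applies both to $f$ and to the constant function $1$.

Write $h_f=\sum_kQ^kf$. Let $P_K$ be the kernel of the chain watched at its visits to $K$, and let $\pi_K=\pi(\cdot\,|\,K)$. The cycle formula (Meyn and Tweedie 1993, Chapter 10) states that

$$
\pi f=\frac{\pi_Kh_f}{\pi_Kh_1}.
$$

We first control averages along the watched chain. From $x\in K$, the first visit to $K$ at or after time $m$ is one of the first $m$ returns. By (iii), the kernel $\bar P=m^{-1}\sum_{j=1}^mP_K^j$ therefore dominates $\varepsilon/m$ times a fixed probability. For a bounded function $u$ on $K$, put

$$
\hat u=\frac1m\sum_{j=1}^m\sum_{j'=0}^{j-1}P_K^{j'}\sum_{k\ge0}\bar P^k(u-\pi_Ku).
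$$

Then $\|\hat u\|_\infty\le2m^2\|u\|_\infty/\varepsilon$ and $\hat u-P_K\hat u=u-\pi_Ku$. The associated martingale decomposition shows that the average of $u$ over $l$ successive visits has root mean square error at most $3\|\hat u\|_\infty/\sqrt l$.

Run one ordinary trajectory through $l=\lfloor c_2n\rfloor$ excursions from $K$, where $c_2$ is a small constant. (If $l=0$, returning zero achieves the bound.) For type 2, launch an independent splitting replication from the initial state of each excursion. For type 1, use the excursion itself. Let $\hat a_f$ be the average of the resulting values of $X(f_0)$, and define $\hat a_1$ in the same way.

The deviations of these values from their conditional means are martingale differences. Also, $h_{f_0}$ is bounded on $K$, uniformly in $n$. Hence (8) and the preceding paragraph give

$$
\|\hat a_f-\pi_Kh_f\|_2+\|\hat a_1-\pi_Kh_1\|_2\le C(e_i(n)+n^{-1/2})\le C'e_i(n).
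$$

The last step follows by taking $s=1$ in (1).

Since $\pi_Kh_1\ge1$ and $\pi f$ is bounded over the class, the ratio $\hat a_f/\max\{1,\hat a_1\}$ has root mean square error $O(e_i(n))$. Its expected cost is $O(l)$, which is at most $n/72$ if $c_2$ is small enough. Taking the median of capped independent runs, as in Theorem 1, proves the upper bound.

For the lower bound, use the pairs of chains constructed for Theorem 1, with killing replaced by a jump to $0$. Take $K=\{0\}$ and reset $g(0)=0$. Conditions (i)–(iii) hold, and $\pi=\Gamma/\Gamma1$, where $\Gamma$ is the occupation measure of the killed chain in that construction. Since $\Gamma1\le1/\varphi(1)$ and $\Gamma(\{0\})=1/(2\varphi(1))$, we have $\pi f\ge\varphi(1)\alpha$ and $\pi(0)\ge1/2$.

For type 1, the perturbation leaves $\Gamma1$ unchanged, so $\pi'f=(1-\eta)\pi f$. For type 2, none of the ratios $\Gamma(\{y\})/\Gamma(\{+\})$ decreases, and the ratio for $y=0$ grows by a factor of at least $1+\eta$. Hence $\pi'(+)\le\pi(+)/(1+\eta/2)$.

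In both cases $\pi f-\pi'f\ge\varphi(1)\alpha\eta/4$. The entropy bound (10) is unchanged, and the testing argument applies as before. ■

## 6 A WORKED EXAMPLE

Consider the Metropolis chain on $\{1,2,\dots\}$ with target $\pi(x)\propto x^{-1-\nu}$. It steps down with probability $1/2$ when $x>1$, and up with probability $\frac12(x/(x+1))^{1+\nu}$. We wish to compute $\pi f$ for $f(x)=x^k$, where $0<k<\nu$.

Take $g(x)=x^\beta$ with $k+2<\beta<\nu+2$. A Taylor expansion gives

$$
(Pg)(x)-g(x)=-\tfrac12\beta(\nu+2-\beta)x^{\beta-2}+O(x^{\beta-3}).
$$

The relative jumps are bounded and finite sets are small. So Theorem 2 applies, with $a=1-2/\beta$ and $b=k/\beta$ in Example 1. As $\beta$ increases to $\nu+2$, the guaranteed exponents of convergence approach

$$
\min\left\{\frac12,\frac{\nu-k}{\nu+2}\right\}\ \text{ without splitting},\qquad \min\left\{\frac12,\frac{\nu-k}2\right\}\ \text{ with splitting}.
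$$

Table 2 evaluates these formulas; it does not report simulation output. The entries equal to $1/2$ are attained, by taking $\beta=k+3$.

Table 2: Limiting Exponents for a Heavy-Tailed Metropolis Chain

| Moment $k$ | Tail index $\nu$ | Ordinary trajectories | Splitting |
|---|---|---|---|
| 1 | 3 | 2/5 | 1/2 |
| 1 | 5/2 | 1/3 | 1/2 |
| 2 | 4 | 1/3 | 1/2 |
| 2 | 5/2 | 1/9 | 1/4 |

The time average does fail for this particular chain. For a birth-and-death chain, the time-average variance constant is finite only if

$$
\sum_x\frac{\left(\sum_{y>x}\pi(y)(f(y)-\pi f)\right)^2}{\pi(x)P(x,x+1)}<\infty;
$$

see Whitt (1992). Here the summand is of order $x^{2k+1-\nu}$, so the time average requires $\nu>2k+2$. Splitting, with the same simulator, converges at rate $N^{-1/2}$ as soon as $\nu>k+1$.
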